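# Convergence and Sharp Residual Rates of a Parallel Descent Algorithm for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the trust region type algorithm of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto for minimizing a sum $f+g$ of closed proper convex functions on $R^N$. If $f$ is essentially smooth and the starting point is feasible and interior to its domain, the objective values always tend to the infimum. The other two limit relations in their convergence theorem need only one of its four hypotheses. For solvable problems on which the iterates stay at bounded distance from the solution set, we determine the worst-case order of the optimality residual at the point accepted in the $k$-th iteration, for every concave modulus of continuity of $\nabla f$. For a $\nu$-Hölder gradient, this order is $k^{-\nu^2/(1+\nu)}$ if the regularization parameter has no floor, and $k^{-2\nu^2/(1+\nu)}$ if it has a fixed positive floor. A floor tied to earlier parameter values improves it to $k^{-\nu}$. The associated decomposition algorithm finds the primal solution, without a constraint qualification, whenever one exists and the leading term is strictly convex and continuous on its domain.

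**Key Words** Decomposition, proximal gradient method, trust region method, last iterate, worst-case rate.

## 1. Introduction

Dual decomposition replaces a convex program with many nonsmooth terms by small problems that can be solved simultaneously. A standard model is

$$\text{minimize}\quad f_0(x)+\sum_{i=1}^m f_i(x)\quad\text{over}\quad x\in R^n, \tag{1.1}$$

where all the functions are closed, proper and convex. With $N=mn$, its Fenchel dual is

$$\text{minimize}\quad f_0^*(y_1+\cdots+y_m)+\sum_{i=1}^m f_i^*(-y_i)\quad\text{over}\quad y\in R^N. \tag{1.2}$$

If $f_0$ is strictly convex, (1.2) is an instance of

$$\text{minimize}\quad \Phi(y)=f(y)+g(y)\quad\text{over}\quad y\in R^N, \tag{1.3}$$

with $f$ differentiable in the interior of its domain. We write $S^*$ for the solution set of (1.3).

Fukushima, Haddou, Nguyen, Strodiot and Sugimoto [8] solve (1.3) by a proximal gradient iteration. Its regularization parameter $\lambda_k$, the reciprocal of the step-size, is governed by a trust region ratio test, as in the later method R2 [1]. For finite differentiable $f$, their main result [8, Theorem 3.6] gives

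(i) $\rho_k:=\operatorname{dist}(0,\partial\Phi(y^k))\to0$,

(ii) $\Phi(y^k)\to\inf\Phi$,

(iii) $\operatorname{dist}(y^k,S^*)\to0$.

It has four hypotheses: $0\in\operatorname{ri}(\operatorname{dom}\Phi^*)$, a bounded selection of subgradients of $g$, Lipschitz continuity of $\nabla f$ on a level set, and $\inf\lambda_k>0$. The last can be enforced by a floor on $\lambda_k$. No rate is given.

Convergence has since been proved under weaker assumptions for related methods. Bello Cruz and Nghia [4] and Salzo [17] treat line searches with bounded step-sizes and no Lipschitz condition. They assume $\operatorname{dom}g\subset\operatorname{dom}f$, and [17] relaxes this under coercivity-type conditions. De Marchi and Themelis [7] allow unbounded step-sizes and barrier terms in nonconvex problems with locally Lipschitz gradients. For (1.1), the adaptive dual method of [11] requires a locally strongly convex, supercoercive leading term and a solvable dual. When $f_0$ is a squared distance to a point, Dykstra-type methods need no constraint qualification [5].

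Less is known about the speed of (i). For an $L$-Lipschitz gradient and a constant step-size below $2/L$, the step lengths decrease monotonically and the residual is $o(1/k)$ [6]. Further results for Lipschitz gradients are in [2, 16, 20]. The ratio test accepts much longer steps, so the residual can increase, and the usual argument [12] gives the order $1/k$ only for the best iterate. For $\nu$-Hölder gradients, adaptive proximal gradient methods are known to reduce the best objective error like $k^{-\nu}$ [14]. We know of no earlier determination of the last-iterate residual of the ratio test method.

Our first result (Theorem 3.6) is that (ii) holds for every essentially smooth $f$ with none of the four hypotheses. Such a function may be finite on the boundary of its domain, so descent alone does not keep the iterates away from the points where the gradient blows up. Relations (i) and (iii) follow from $0\in\operatorname{ri}(\operatorname{dom}\Phi^*)$ alone. They also follow from $S^*\ne\emptyset$ together with $\inf\lambda_k>0$.

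Our main result (Theorems 3.7 and 5.1) replaces (i) by its exact worst-case order. Suppose that $\nabla f$ has a concave modulus of continuity $\omega$, that $S^*\neq\emptyset$, and that $\operatorname{dist}(y^k,S^*)$ is bounded, as it is in both cases just mentioned. Put

$$\varepsilon_k=\omega(1/k),\qquad \psi(p)=\inf_{r>0}\{p/r+\omega(r)\}. \tag{1.4}$$

The residual at a point accepted in iteration $k$ then has the following order.

| Floor on $\lambda_k$ | General $\omega$ | $\omega(r)=r^\nu$, $0<\nu\le1$ |
|---|---|---|
| none | $\psi(\varepsilon_k)$ | $k^{-\nu^2/(1+\nu)}$ |
| fixed $\underline\lambda>0$ | $\psi(\min\{\varepsilon_k,\varepsilon_k^2/\underline\lambda\})$ | $k^{-2\nu^2/(1+\nu)}$ |
| $\kappa\max_{j\le k}\lambda_j$, $0<\kappa\le 1$ | $\varepsilon_k$ | $k^{-\nu}$ |

Thus the floor of [8], which is not needed for (ii), exactly doubles the exponent in (i). The third rule is faster still when $\nu<1$, and it uses no information about $\omega$.

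The constants do not depend on $N$ or $\underline\lambda$. The matching lower bounds come from planar problems that depend on $k$ and whose gradients have a constant multiple of $\omega$ as modulus. They concern this algorithm only; accelerated methods [13] are outside their scope.

Section 2 states the algorithm and Section 3 proves convergence and the upper bounds. Section 4 returns to problem (1.1). Section 5 contains the lower bounds and further examples.

## 2. Basic Algorithm

Throughout, $f,g:R^N\to R\cup\{+\infty\}$ are closed proper convex functions and $f$ is *essentially smooth*. This means that $f$ is differentiable on $U=\operatorname{int}(\operatorname{dom}f)\neq\emptyset$ and that $\|\nabla f\|\to\infty$ along every sequence in $U$ converging to a boundary point of $U$. Every finite differentiable convex function qualifies. We also assume $U\cap\operatorname{dom}g\ne\emptyset$.

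By [15, Theorems 23.8, 25.5 and 26.1], $\nabla f$ is continuous on $U$, $\partial f$ is empty outside $U$, and $\partial\Phi=\partial f+\partial g$. In particular,

$$S^*\subset\operatorname{dom}\partial\Phi\subset U. \tag{2.1}$$

**Algorithm 1.**

*Step 1.* Fix $0<\mu_0<\mu_1<\mu_2<1$, $\gamma>1$, $\lambda_1>0$ and $y^1\in U\cap\operatorname{dom}g$. Put $k:=1$.

*Step 2.* Let $d^k$ minimize $\frac{\lambda_k}{2}\|d\|^2+\nabla f(y^k)^Td+g(y^k+d)$.

*Step 3.* Evaluate the predicted decrease $p_k:=g(y^k)-g(y^k+d^k)-\nabla f(y^k)^Td^k$. Stop if $p_k=0$.

*Step 4.* Put $q_k:=(\Phi(y^k)-\Phi(y^k+d^k))/p_k$ if $y^k+d^k\in U$, and $q_k:=-\infty$ otherwise. Put $y^{k+1}:=y^k+d^k$ if $q_k>\mu_0$, and $y^{k+1}:=y^k$ otherwise. With a floor $\underline\lambda_k\in[0,\lambda_k]$, put

$$\lambda_{k+1}:=\begin{cases}\gamma\lambda_k&\text{if } q_k\le\mu_1,\\ \lambda_k&\text{if }\mu_1<q_k\le\mu_2,\\ \max\{\lambda_k/\gamma,\underline\lambda_k\}&\text{if } q_k>\mu_2.\end{cases}$$

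Increase $k$ by one and return to Step 2.

For $U=R^N$ and $\underline\lambda_k=0$, this is Algorithm 1 of [8]. Our convergence theorem allows arbitrary floors. The rates concern two choices:

- **Rule F** (fixed): $\underline\lambda_k=\underline\lambda\in[0,\lambda_1]$. The value $0$ means that there is no floor.
- **Rule R** (relative): $\underline\lambda_k=\kappa\max_{j\le k}\lambda_j$ with $\kappa\in(0,1]$. For $\kappa=1$ the step-size never increases, as in the backtracking of [3].

Both satisfy $\underline\lambda_k\le\lambda_k$, by induction. We use the notation

$$t_k=1/\lambda_k,\qquad \Phi_k=\Phi(y^k),\qquad K=\{k\mid q_k>\mu_0\},$$

and call the indices in $K$ *accepted*. Rule F with $\underline\lambda>0$ gives $t_i\le1/\underline\lambda$. Rule R gives $t_i\le t_j/\kappa$ for all $j\le i$.

By construction,

$$-\lambda_kd^k-\nabla f(y^k)\in\partial g(y^k+d^k), \tag{2.2}$$

$$\mu_0p_k\le\Phi_k-\Phi_{k+1}\quad\text{if } k\in K, \tag{2.3}$$

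$$(1-q_k)p_k=f(y^k+d^k)-f(y^k)-\nabla f(y^k)^Td^k\quad\text{if } y^k+d^k\in U. \tag{2.4}$$

Here $p_k\ge\lambda_k\|d^k\|^2$, by (2.2) and the subgradient inequality. Hence $\sigma_k:=\sqrt{\lambda_kp_k}$ is well defined, and

$$p_k=t_k\sigma_k^2,\qquad \|d^k\|\le t_k\sigma_k=\sqrt{t_kp_k}. \tag{2.5}$$

## 3. Convergence of Basic Algorithm

The first lemma collects standard properties of a proximal gradient step.

**Lemma 3.1** *For all $k$ and $z\in R^N$, we have $\sigma_k\le\rho_k$ and*

$$\Phi_k-\Phi(z)\le p_k+\sigma_k\|z-y^k\|, \tag{3.1}$$

$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2+2t_k(\Phi(z)-\Phi_k+p_k)\quad\text{if } k\in K, \tag{3.2}$$

$$\|d^{k+1}\|\le\|d^k\|\le\gamma\|d^{k+1}\|\quad\text{if } k\notin K. \tag{3.3}$$

**Proof** If $w\in\partial\Phi(y^k)$, then $w-\nabla f(y^k)\in\partial g(y^k)$. Hence $t_k\sigma_k^2=p_k\le-w^Td^k\le\|w\|t_k\sigma_k$, which gives $\sigma_k\le\rho_k$.

Adding the gradient inequality for $f$ at $y^k$ to the subgradient inequality supplied by (2.2), we obtain

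$$\Phi_k-\Phi(z)\le p_k+\lambda_k(d^k)^T(z-y^k-d^k).$$

This implies (3.1) by (2.5). It implies (3.2) on expanding $\|y^k-z\|^2$.

If $k\notin K$, then (2.2) and the monotonicity of $\partial g$ give $(d^k-\gamma d^{k+1})^T(d^k-d^{k+1})\le0$. By the Cauchy–Schwarz inequality, $(\|d^k\|-\gamma\|d^{k+1}\|)(\|d^k\|-\|d^{k+1}\|)\le0$, which is (3.3). $\square$

It follows that $p_k=0$ exactly when $y^k\in S^*$. From now on we assume that the algorithm does not stop. The estimates at a given index remain valid, with the same proofs, if it stops later.

The next lemma takes the place of monotonicity of the residual, and it involves no smoothness constant. Using earlier iterates as comparison points is a familiar device [18]. We use both ends of a stretch of iterations at once, so that the distance terms cancel.

**Lemma 3.2** *Let $j\le k$ and $k\in K$. Suppose $t_i\le T<\infty$ for $j\le i\le k$, and put $s=\sum_{i\in K\cap[j,k]}t_i$. Then*

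$$p_k\le\frac{4T}{\mu_0(\mu_0s+2T)}\,(\Phi_j-\Phi_{k+1}), \tag{3.4}$$

$$p_k\le\frac{4T}{\mu_0^3}\,\sigma_j^2. \tag{3.5}$$

**Proof** Let $J=K\cap[j,k]$; all sums below run over indices in $J$. Put

$$E_i=\Phi_i-\Phi_{k+1},\qquad s_l=\sum_{i\ge l}t_i,\qquad B=2T/\mu_0.$$

For $l\in J$, sum (3.2) over $i\ge l$, first with $z=y^l$ and then with $z=y^{k+1}$:

$$\|y^{k+1}-y^l\|^2\le2\sum_{i\ge l}t_i(E_l-E_i+p_i),\qquad -\|y^{k+1}-y^l\|^2\le2\sum_{i\ge l}t_i(p_i-E_i).$$

By (2.3), $\sum_{i\ge l}p_i\le E_l/\mu_0$. Adding the two inequalities therefore yields

$$2\sum_{i\ge l}t_iE_i\le(s_l+B)E_l. \tag{3.6}$$

Let $\phi(x)=B+\max\{x,B\}$. Choose $l\in J$ minimizing $E_l/\phi(s_l)$, and denote the minimum by $\beta>0$.

Suppose $s_l>B$. The intervals $[s_i-t_i,s_i]$, for $i\in J$ with $i\ge l$, partition $[0,s_l]$. The function $\phi$ is nondecreasing, and it is not constant on $[s_l-t_l,s_l]$. Hence

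$$2\sum_{i\ge l}t_iE_i\ge2\beta\sum_{i\ge l}t_i\phi(s_i)>2\beta\int_0^{s_l}\phi(x)\,dx=\beta(s_l+B)^2=(s_l+B)E_l,$$

contrary to (3.6).

Thus $s_l\le B$, and $\beta=E_l/(2B)\ge E_k/(2B)\ge\mu_0p_k/(2B)$. The first index $i$ of $J$ has $E_i=E_j$ and $s_i=s$. Consequently $E_j\ge\beta(s+B)\ge\mu_0p_k(s+B)/(2B)$, which is (3.4).

By (2.3) and (2.5), $\|y^{k+1}-y^j\|\le\sum\sqrt{t_ip_i}\le\sqrt{sE_j/\mu_0}$. Inequality (3.1), at index $j$ with $z=y^{k+1}$, now gives

$$E_j\le T\sigma_j^2+\sigma_j\sqrt{sE_j/\mu_0}\le T\sigma_j^2+\frac{E_j}{2}+\frac{s\sigma_j^2}{2\mu_0}.$$

So $E_j\le\sigma_j^2(\mu_0s+2T)/\mu_0^2$, and (3.5) follows from (3.4). $\square$

Smoothness enters through the function

$$\hat\omega(r)=\sup\{\|\nabla f(y)-\nabla f(y^k)\|\mid k\ge1,\ \|y-y^k\|\le r\},$$

which we set to $+\infty$ if one of these points $y$ lies outside $U$. If the iterates lie in a compact subset of $U$, then $\hat\omega(0+)=0$.

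**Lemma 3.3** *Let $c_0=2\gamma\mu_0^{-3/2}$.*

(a) *If $q_j\le\mu_1$, then $(1-\mu_1)\sigma_j\le\hat\omega(\|d^j\|)$.*

(b) *If $k\in K$, then $\rho_{k+1}\le\sigma_k+p_k/r+\hat\omega(r)$ for every $r>0$.*

(c) *If $k\in K$ and $t_k<t_1$, there is $j<k$ with $q_j\le\mu_1$, $j+1\in K$, $t_j/\gamma=t_{j+1}\le t_k$ and $\sigma_k\le c_0\sigma_j$.*

**Proof** In (a) and (b) we may assume that the value of $\hat\omega$ is finite.

(a) By (2.4) and (2.5), $(1-\mu_1)t_j\sigma_j^2\le\hat\omega(\|d^j\|)\|d^j\|\le\hat\omega(\|d^j\|)t_j\sigma_j$.

(b) Let $v=\nabla f(y^{k+1})-\nabla f(y^k)$. By (2.2), $v-\lambda_kd^k\in\partial\Phi(y^{k+1})$, so $\rho_{k+1}\le\sigma_k+\|v\|$. The function $h(y)=f(y)-f(y^k)-\nabla f(y^k)^T(y-y^k)$ is nonnegative, with $h(y^{k+1})\le p_k$ and $\nabla h(y^{k+1})=v$. If $v\ne0$, then

$$0\le h(y^{k+1}-rv/\|v\|)\le p_k-r\|v\|+r\hat\omega(r),$$

which bounds $\|v\|$ as required.

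(c) Since $t_k<t_1$, there is a last index $j<k$ with $q_j\le\mu_1$. Then $j+1,\dots,k\in K$ and $t_j/\gamma=t_{j+1}\le\cdots\le t_k$. Apply (3.5) with $T=\gamma t_k$. $\square$

**Lemma 3.4** *The set $K$ is infinite. If $\{\Phi_k\}$ is bounded below and $\hat\omega(0+)=0$, then $\rho_k\to0$.*

**Proof** Suppose $K$ is finite. Then $y^j$ is eventually constant, $t_j\to0$ and $\hat\omega(0+)=0$. By (3.3), $\{d^j\}$ is bounded. So is $\{p_j\}$, because $g$ has an affine minorant. Thus $d^j\to0$ by (2.5), and Lemma 3.3(a) gives $\lambda_j\|d^j\|\le\sigma_j\to0$. But $\lambda_j\|d^j\|$ is positive, and it is eventually nondecreasing by (3.3). This is a contradiction.

Under the additional assumptions, $p_k\to0$ along $K$ by (2.3). Let $M=\max_{k\in K}p_k$ and $0<\delta<t_1$, and take $k\in K$. If $t_k\ge\delta$, then $\sigma_k\le\sqrt{p_k/\delta}$.

If $t_k<\delta$, take $j$ from Lemma 3.3(c). Then $\|d^j\|\le\gamma\sqrt{M\delta}$. For $j\in K$ this follows from (2.5), and for $j\notin K$ from (3.3) and (2.5) at index $j+1$. Combining the two cases with Lemma 3.3(a), we find

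$$\limsup_{k\in K}\sigma_k\le\frac{c_0}{1-\mu_1}\,\hat\omega(\gamma\sqrt{M\delta}).$$

Letting $\delta\to0$ shows that $\sigma_k\to0$ along $K$. By Lemma 3.3(b), $\rho_{k+1}\to0$ along $K$. Rejected iterations leave the residual unchanged. $\square$

We next show that the iterates cannot come to rest on the boundary of $U$ because their step-sizes are summable.

**Lemma 3.5** *If $\{\Phi_k\}$ is bounded below and $\sum_{k\in K}t_k<\infty$, then $\{y^k\}$ converges to a point of $U$.*

**Proof** Put $s_k=\sum_{i\in K,\,i\ge k}t_i>0$ and $\eta_k=\sum_{i\in K,\,i\ge k}p_i$. Then $\eta_k\to0$ by (2.3). By (2.5) and the Cauchy–Schwarz inequality, $y^k$ converges to some $\bar y$, with $\|y^k-\bar y\|^2\le s_k\eta_k$. Since $\Phi$ is closed, $\Phi(\bar y)\le\Phi_i$ for every $i$.

Summing (3.2) gives, for $z\in\operatorname{dom}\Phi$,

$$\|\bar y-z\|^2-\|y^k-z\|^2\le2s_k(\Phi(z)-\Phi(\bar y)+\eta_k).$$

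With $w^k=(y^k-\bar y)/s_k$, it follows that

$$(w^k)^T(z-\bar y)\le\Phi(z)-\Phi(\bar y)+\tfrac32\eta_k. \tag{3.7}$$

Suppose that $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to u$ along a subsequence. Then (3.7) gives $u^T(z-\bar y)\le0$ for all $z\in\operatorname{dom}\Phi$. Taking $z=y^k$ yields $u^Tw^k\le0$ for every $k$, which contradicts $\|u\|=1$.

Hence $\{w^k\}$ is bounded. By (3.7), its accumulation points belong to $\partial\Phi(\bar y)$. Thus $\bar y\in U$ by (2.1). $\square$

We can now prove the convergence theorem. The argument by contradiction in (a) and the quasi-Fejér argument in (c) follow a known pattern [9, 4, 17]. For finite $f$, part (c) parallels the line search results of [4, 17].

**Theorem 3.6** *Under the assumptions of Section 2, let $\{y^k\}$ be generated by Algorithm 1 with arbitrary floors.*

(a) *$\Phi(y^k)\to\inf\Phi$, whether or not the infimum is finite or attained.*

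(b) *If $0\in\operatorname{ri}(\operatorname{dom}\Phi^*)$, then $\rho_k\to0$ and $\operatorname{dist}(y^k,S^*)\to0$.*

(c) *If $S^*\ne\emptyset$ and $\inf\lambda_k>0$, then $\rho_k\to0$ and $\{y^k\}$ converges to a point of $S^*$.*

**Proof** (a) Suppose $\Phi(z)<\lim\Phi_k$ for some $z$. Then $p_k\to0$ along $K$, so $\Phi(z)-\Phi_k+p_k$ is below a negative constant for large $k\in K$. By (3.2), $\sum_{k\in K}t_k<\infty$. Lemma 3.5 places the iterates in a compact subset of $U$, and Lemma 3.4 gives $\rho_k\to0$. This contradicts $\Phi_k\le\Phi(z)+\rho_k\|y^k-z\|$.

(b) The affine hull $V$ of $\operatorname{dom}\Phi^*$ is a subspace. Let $\Pi$ be the orthogonal projection onto it. Since $\Phi=\Phi^{**}$ and $\Phi^*$ is bounded near $0$ in $V$, there are $a>0$ and $b$ such that

$$\Phi(y)=\Phi(\Pi y)\ge a\|\Pi y\|-b\quad\text{for all }y.$$

So $\{\Pi y^k\}$ is bounded, and by (a) its accumulation points lie in $S^*$. Hence $\operatorname{dist}(y^k,S^*)=\operatorname{dist}(\Pi y^k,S^*)\to0$.

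For $v\in V^\perp$, the convex functions $f$ and $g$ have a constant finite sum on the line $y^1+Rv$, so $f$ is affine on that line. By [15, Theorem 8.8], $f(\cdot+v)$ then differs from $f$ by a constant. Thus $U$ and $\nabla f$ are invariant under translations by $V^\perp$. By (2.1), the closure of $\{\Pi y^k\}$ is a compact subset of $U$. Therefore $\hat\omega(0+)=0$, and Lemma 3.4 applies.

(c) Let $T=\sup t_k$. By (2.3) and (3.2), the sequence $\|y^k-z\|^2+2T\Phi_k/\mu_0$ is nonincreasing for each $z\in S^*$. So $\{y^k\}$ is bounded and $\|y^k-z\|$ converges. Any accumulation point belongs to $S^*$ by (a). Choosing it as $z$ proves convergence. The limit lies in $U$, so Lemma 3.4 applies again. $\square$

We turn to rates. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. We say that $\nabla f$ has modulus $\omega$ if $U=R^N$ and $\|\nabla f(y)-\nabla f(z)\|\le\omega(\|y-z\|)$ for all $y,z$.

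With $\varepsilon_k$ and $\psi$ as in (1.4), we have, for $a,r,p>0$,

$$\min\{1,a\}\,\omega(r)\le\omega(ar)\le\max\{1,a\}\,\omega(r), \tag{3.8}$$

$$\psi(p)\ge\min\{p/r,\omega(r)\}. \tag{3.9}$$

The function $\psi$ is nondecreasing and also satisfies (3.8). Define

$$P_k=\begin{cases}\min\{\varepsilon_k,\varepsilon_k^2/\underline\lambda\}&\text{under Rule F},\\ \varepsilon_k/k&\text{under Rule R},\end{cases}$$

where $P_k=\varepsilon_k$ if $\underline\lambda=0$. Taking $r=1/k$ in (1.4) and (3.9) shows that $\varepsilon_k\le\psi(\varepsilon_k/k)\le2\varepsilon_k$.

**Theorem 3.7** *Let $\nabla f$ have modulus $\omega$, and use Rule F or Rule R. Suppose that $S^*\ne\emptyset$, $\Phi_1-\min\Phi\le\Delta$, and $\operatorname{dist}(y^k,S^*)\le D$ for all $k$. Then $\Phi_k-\min\Phi\le C\varepsilon_k$ for all $k$, and*

$$p_k\le CP_k,\qquad \rho_{k+1}\le C\psi(P_k)\qquad\text{for all } k\in K.$$

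*The constant $C$ depends only on $\omega,D,\Delta,\lambda_1,\mu_0,\mu_1,\gamma$ and, under Rule R, on $\kappa$.*

**Proof** Below, $C$ denotes various constants of this kind. Write $e_i=\Phi_i-\min\Phi$. Fix $k$ and put

$$a=\min\Big\{t_1\omega(1),\frac{1-\mu_1}{2\gamma}\Big\},\qquad\theta=\frac{a}{k\varepsilon_k}.$$

Since $\omega(1)/k\le\varepsilon_k\le\omega(1)$, we have $a/(k\omega(1))\le\theta\le t_1$.

We first bound $e_k$ and, when $k\in K$, also $p_k$. For accepted $k$ we have $\mu_0p_k\le e_k\le\Delta$. So the bound $p_k\le C\varepsilon_k$ will follow from the bound on $e_k$. Since $\underline\lambda\le\lambda_1$, we may also assume that $k$ exceeds a constant.

*Case 1: $\min_{i\le k}t_i<\theta$.* Let $j+1$ be the first index attaining this minimum. Then $1\le j<k$, $q_j\le\mu_1$ and $t_j\le\gamma\theta$. Lemma 3.3(a) and (3.8) give

$$(1-\mu_1)\sigma_j\le\omega(\gamma\theta\sigma_j)\le\max\{\varepsilon_k,\gamma a\sigma_j\}.$$

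As $\gamma a<1-\mu_1$, we conclude that $\sigma_j\le\varepsilon_k/(1-\mu_1)$. By (3.1),

$$e_k\le e_j\le t_j\sigma_j^2+D\sigma_j\le C\varepsilon_k.$$

For $k\in K$, apply (3.5). Under Rule F with $\underline\lambda>0$, the choice $T=1/\underline\lambda$ gives $p_k\le C\varepsilon_k^2/\underline\lambda$. Under Rule R, the choice $T=\gamma\theta/\kappa$ gives $p_k\le C\varepsilon_k/k$.

*Case 2: $t_i\ge\theta$ for all $i\le k$.* An accepted iteration multiplies the step-size by at most $\gamma$, and a rejected one divides it by $\gamma$. Hence

$$|K\cap[1,k)|\ge\tfrac12\big(k-1-\log_\gamma(t_1/t_k)\big). \tag{3.10}$$

Since $t_1/t_k\le Ck$, the right-hand side is at least $k/3$ for large $k$. We can therefore choose $j\le k$ so that each of $[1,j)$ and $[j,k]$ contains at least $k/8$ accepted indices.

Let $\underline t=\min_{i\le j}t_i\in[\theta,t_1]$. For accepted $i<j$, (3.1) yields

$$e_i\le p_i+D\sqrt{p_i/\underline t}\le\big(\sqrt{t_1\Delta/\mu_0}+D\big)\sqrt{p_i/\underline t}.$$

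By (2.3), $e_i-e_{i+1}\ge\underline t\,e_i^2/C$, and thus $1/e_{i+1}-1/e_i\ge\underline t/C$. Summation gives

$$e_k\le e_j\le\frac{C}{k\underline t}\le C\varepsilon_k.$$

For $k\in K$, apply (3.4), in which $s\ge k\theta/8=a/(8\varepsilon_k)$. We obtain $p_k\le CT\varepsilon_ke_j$. Under Rule F with $\underline\lambda>0$, take $T=1/\underline\lambda$ and use $e_j\le C\varepsilon_k$. Under Rule R, take $T=\underline t/\kappa$ and use $e_j\le C/(k\underline t)$. This proves $p_k\le CP_k$ in all cases.

It remains to bound the residual. For $k\in K$, Lemma 3.3(b) gives $\rho_{k+1}\le\sigma_k+\psi(p_k)$. So it is enough to show that $\sigma_k\le C\psi(p_k)$.

If $t_k\ge t_1$, then $\sigma_k\le\sqrt{\lambda_1p_k}$. Since $p_k\le\Delta/\mu_0$, (3.8) and (3.9) with $r=\sqrt{p_k}$ give $\sqrt{p_k}\le C\psi(p_k)$.

If $t_k<t_1$, take $j$ from Lemma 3.3(c) and put $x=\sigma_k/c_0\le\sigma_j$. The quotient $\omega(r)/r$ is nonincreasing, and $t_jx\le t_k\sigma_k$. Hence

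$$1-\mu_1\le\frac{\omega(t_j\sigma_j)}{\sigma_j}\le\frac{\omega(t_jx)}{x}\le\frac{c_0\,\omega(t_k\sigma_k)}{\sigma_k}.$$

Now (3.9) with $r=t_k\sigma_k$ gives $\psi(p_k)\ge(1-\mu_1)\sigma_k/c_0$. $\square$

For $\omega(r)=r^\nu$, the function $\psi(p)$ is a constant multiple of $p^{\nu/(1+\nu)}$. This gives the last column of the table in Section 1.

A finite $D$ exists in cases (b) and (c) of Theorem 3.6. In these cases a local modulus also suffices, if $C$ may depend on the run. Indeed, suppose only that $\hat\omega\le\omega$ on some interval $(0,r_0]$. The sequences $\{\sigma_j\}$ and $\{\rho_{k+1}\}_{k\in K}$ are bounded, so Lemma 3.3(a) and (b) hold with a constant multiple of $\omega$ in place of $\hat\omega$. The proof above uses the modulus of $\nabla f$ only through these two inequalities.

**Corollary 3.8** *Let $\nabla f$ be $L$-Lipschitz on $R^N$. Then $\lambda_k\le\overline\lambda:=\max\{\lambda_1,\gamma L/(1-\mu_1)\}$. Suppose also that Rule R, or Rule F with $\underline\lambda>0$, is used, and let $\lambda_{\inf}=\inf\lambda_k>0$. Then*

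$$\rho_k\le6\Big(\frac{\overline\lambda}{\mu_0^3\lambda_{\inf}}\Big)^{1/2}\rho_j\quad\text{for all } j\le k.$$

*Moreover, $\rho_k=O(k^{-1/2})$ if $\inf\Phi>-\infty$, and $\rho_k=O(1/k)$ if $S^*\ne\emptyset$.*

**Proof** By Lemma 3.3(a), $q_j\le\mu_1$ implies $\lambda_j\le L/(1-\mu_1)$. This proves the first claim. Lemma 3.3(b) then gives $\rho_{i+1}\le3(\overline\lambda p_i)^{1/2}$ for $i\in K$.

The displayed inequality is trivial if $[j,k)$ contains no accepted index. Otherwise, apply (3.5) to the last accepted index $i<k$ and use $\sigma_j\le\rho_j$.

The count (3.10) is valid for every run, so at least $k/2-O(1)$ indices below $k$ are accepted. The two rates follow by applying, at the last of these indices, (3.4) with $j=1$ and Theorem 3.7, respectively. $\square$

## 4. Parallel Decomposition Algorithm

We return to (1.1) under the following assumption.

**(A)** *The functions $f_0,\dots,f_m$ are closed, proper and convex. The restriction of $f_0$ to its domain is strictly convex and continuous. Problem (1.1) has a solution $x^*$ with finite value.*

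The solution is unique. Write the objective of (1.2) as $\Phi=F+G$, where

$$F(y)=f_0^*(y_1+\cdots+y_m),\qquad G(y)=\sum_{i=1}^m f_i^*(-y_i).$$

The conjugate of a closed proper strictly convex function is essentially smooth [15, Theorem 26.3]. Hence $F$ is essentially smooth, with $U=\{y\mid\sum y_i\in W\}$ and $W=\operatorname{int}(\operatorname{dom}f_0^*)$. Since $W=\operatorname{dom}\partial f_0^*$, a point $y$ belongs to $U$ exactly when the problem

$$\text{minimize}\quad f_0(x)-(y_1+\cdots+y_m)^Tx \tag{4.1}$$

has a solution $x(y)$. In that case $\nabla F(y)=(x(y),\dots,x(y))$.

A starting point in $U\cap\operatorname{dom}G$ always exists. Otherwise $0\notin W+\sum_{i=1}^m\operatorname{dom}f_i^*$. Separation then gives $v\ne0$ such that the numbers $c_i=\sup\{v^T\eta\mid\eta\in\operatorname{dom}f_i^*\}$ satisfy $\sum_{i=0}^mc_i\le0$. By biconjugation, $f_i(x^*+v)\le f_i(x^*)+c_i$, so $x^*+v$ would be a second solution.

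As in [8, Section 4], condition (2.2) separates into $m$ independent conditions, and Algorithm 1 takes the following form.

**Algorithm 2.**

*Step 1.* Choose the parameters of Algorithm 1 and $y^1\in U\cap\operatorname{dom}G$. Put $k:=1$.

*Step 2.* With $x^k=x(y^k)$, compute in parallel, for $i=1,\dots,m$,

$$z_i^k:=\arg\min_z\Big\{\frac{1}{2\lambda_k}\|z-x^k\|^2+(y_i^k)^Tz+f_i(z)\Big\},\qquad d_i^k:=\frac{z_i^k-x^k}{\lambda_k}.$$

*Step 3.* Evaluate $p_k$, using $f_i^*(-y_i^k-d_i^k)=-(y_i^k+d_i^k)^Tz_i^k-f_i(z_i^k)$. Stop if $p_k=0$.

*Step 4.* Solve (4.1) at $y^k+d^k$ to obtain $q_k$, taking $q_k=-\infty$ if there is no solution. Update $y^k$, $\lambda_k$ and $k$ as in Algorithm 1 and return to Step 2.

The residual controls primal infeasibility, because $z_i^k\in\operatorname{dom}f_i$ and

$$\sum_{i=1}^m\|z_i^k-x^k\|^2=\lambda_k^2\|d^k\|^2\le\rho_k^2.$$

**Theorem 4.1** *Under* (A), *Algorithm 2 with arbitrary floors satisfies $x^k\to x^*$. In addition:*

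(a) *If $x^*\in\operatorname{int}(\operatorname{dom}f_0)$, in particular if $f_0$ is finite, then $\rho_k\to0$.*

(b) *If (1.2) has a solution and $\inf\lambda_k>0$, then $\{y^k\}$ converges to a solution of (1.2).*

(c) *If (1.2) has a solution, $\nabla f_0^*$ has modulus $\omega$, and Rule R is used, then $\rho_{k+1}=O(\omega(1/k))$ for $k\in K$.*

**Proof** Let $v^*$ be the optimal value of (1.1). Since $U$ meets $\operatorname{dom}G$, Fenchel's duality theorem [15, Theorem 31.1], applied to $F+G$, gives $\inf\Phi=-v^*$. By Theorem 3.6(a), $\delta_k:=\Phi_k+v^*\to0$.

Let $\eta^k=\sum_iy_i^k\in\partial f_0(x^k)$, and define the nonnegative convex function

$$h_k(x)=f_0(x)+f_0^*(\eta^k)-(\eta^k)^Tx.$$

It vanishes at $x^k$. The Fenchel–Young inequalities for $f_1,\dots,f_m$ give $h_k(x^*)\le\delta_k$. Thus $0\le h_k\le\delta_k$ on the segment $[x^*,x^k]$.

We conclude by an argument of the kind used for Bregman distances in [19]. For every sufficiently small $r>0$, continuity gives $f_0\le f_0(x^*)+1$ on the set $X=\{x\in\operatorname{dom}f_0\mid\|x-x^*\|\le r\}$. Since $f_0$ is closed, $X$ is compact.

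Suppose $\|x^k-x^*\|\ge r$ for infinitely many $k$. For these $k$, let $a^k\in[x^*,x^k]$ be at distance $r$ from $x^*$. As $f_0-h_k$ is affine,

$$f_0(x^*)+f_0(a^k)-2f_0\Big(\frac{x^*+a^k}{2}\Big)\le2\delta_k.$$

Passing to an accumulation point of $\{a^k\}$ in $X$ contradicts strict convexity. Hence $x^k\to x^*$.

In case (a), $\partial f_0$ is bounded near $x^*$ and has a closed graph [15, Theorems 24.4 and 24.7]. So $\{\eta^k\}$ is bounded, with accumulation points in $\partial f_0(x^*)\subset W$. It therefore lies in a compact subset of $W$. This gives $\hat\omega(0+)=0$ for $F$, and Lemma 3.4 applies.

Part (b) is Theorem 3.6(c). Part (c) follows from (b) and Theorem 3.7, since $\nabla F$ has modulus $m\omega$ by (3.8). $\square$

If $f_0$ is strongly convex, as in [8], then $\nabla F$ is Lipschitz and Corollary 3.8 applies. Under Rule R or a fixed positive floor, the infeasibility of $x^k$ is then $O(k^{-1/2})$ without any constraint qualification, and $O(1/k)$ if (1.2) is solvable.

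## 5. Special Cases

We first show that all the residual bounds of Theorem 3.7 are attained, up to constants, when $N=2$ and $g=0$.

The iterates bounce between the walls of a narrow channel, which keeps the step-size small. At a prescribed time they land on the flat bottom. The step-size then grows as far as we allow, and the last step runs into a wall at the end. Spoiling a long final step by a wall is a known idea for predetermined step-sizes [10]. The channel is needed here because the algorithm chooses its own.

**Theorem 5.1** *Fix a modulus $\omega$ and the parameters $\mu_0,\mu_1,\mu_2,\gamma,\lambda_1$. There is a constant $C$, depending only on these, with the following property. For every integer $k\ge C$ and every instance of Rule F or Rule R, there are a convex function $f:R^2\to R$ and a point $y^1$ such that, with $g=0$:*

(a) *$\nabla f$ has modulus $C\omega$;*

(b) *$S^*\ne\emptyset$, $f(y^1)-\min f\le C$, and the level set $\{f\le f(y^1)\}$ has diameter at most $C$;*

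(c) *$k\in K$ and $\rho_{k+1}\ge\psi(P_k)/C$.*

Multiplying $\omega$ by a constant changes $\psi(P_k)$ by at most a constant factor, so this matches Theorem 3.7.

**Proof** Since $g=0$, a trial step of size $t$ from $y$ is $-t\nabla f(y)$, with predicted decrease $t\|\nabla f(y)\|^2$.

*Constants.* Define $\beta>0$ by $\beta^2/(1+\beta^2)=(\mu_1+\mu_2)/2$. Put $M=2\gamma(1+\beta^2)/(\gamma-1)$, so that $M\ge\max\{2,2\beta\}$. Choose $0<\delta\le\min\{1,\gamma-1,(1-\mu_1)\beta\}$ so small that

$$\mu_1<\frac{\beta^2-\delta}{\beta^2+(1+\delta)^2}\quad\text{and}\quad\frac{\beta^2+\delta}{\beta^2+1}<\mu_2. \tag{5.1}$$

Write $\varepsilon=\varepsilon_k$ and $h=t_1\omega(1)$, so that $h/k\le t_1\varepsilon\le h$. Let $k_1\ge0$ be the least integer for which $t=t_1\gamma^{-k_1}$ satisfies $t\varepsilon\le h/k$. Then

$$\frac{h}{\gamma k}\le t\varepsilon\le\frac hk,\qquad k_1\le1+\log_\gamma k. \tag{5.2}$$

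Put $w=t\varepsilon/2$. By (3.8) and (5.2), the constant $A=M\max\{1,2\gamma/(\delta h)\}$ satisfies

$$A\omega(\delta w)\ge M\varepsilon. \tag{5.3}$$

Under Rule R, let $k_3=0$. Under Rule F, let $k_3\ge0$ be the largest integer with $\gamma^{k_3}t\le\min\{kt,1/\underline\lambda\}$, where $1/0=\infty$. Put $\tau=\gamma^{k_3}t$. In both cases (5.2) gives

$$t\le\tau\le kt,\qquad\tau\varepsilon^2\ge P_k/C. \tag{5.4}$$

Since $k_3\le\log_\gamma k$, the integer $k_2=k-1-k_1-k_3$ is positive for large $k$.

*The function.* Let $\Omega(x)=A\int_0^{\max\{x,0\}}\omega(r)\,dr$. By concavity and monotonicity of $\omega$,

$$\tfrac12xA\omega(x)\le\Omega(x)\le xA\omega(x)\quad\text{for } x\ge0. \tag{5.5}$$

As $\tau\beta\varepsilon\ge2\beta w\ge\delta w$, (5.3) and (5.5) give $\Omega(\tau\beta\varepsilon)\ge\tau\beta^2\varepsilon^2$. So there is $r\in(0,\tau\beta\varepsilon]$ with

$$\Omega(r)=(1-\mu_1)\tau\beta^2\varepsilon^2. \tag{5.6}$$

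Define

$$v_0=\beta\varepsilon t\Big(k_2+\sum_{i=0}^{k_3-1}\gamma^i\Big),\qquad\bar v=v_0+\tau\beta\varepsilon-r\ge v_0,$$

$$f(u,v)=\Omega(|u|-w)+\Omega(v-\bar v)-\beta\varepsilon v.$$

This function is convex and differentiable. Since $\omega$ is subadditive, $\nabla f$ has modulus $3A\omega$, which proves (a).

*The starting point.* Put $a_{k_2+1}=0$. For $i=k_2,\dots,1$, choose $a_i\in(0,\delta w]$ such that

$$tA\omega(a_i)=2w+a_i+a_{i+1}. \tag{5.7}$$

This is possible by the intermediate value theorem. The left-hand side vanishes at $0$ and is at least $4w$ at $\delta w$, while the right-hand side stays in $[2w,4w]$. With $b_i=A\omega(a_i)$, we have

$$\varepsilon\le b_i\le(1+\delta)\varepsilon,\qquad0\le\Omega(a_i)\le\delta t\varepsilon^2\qquad(1\le i\le k_2). \tag{5.8}$$

Start from $y^1=(w+a_1,0)$.

*The first $k_1$ iterations.* A trial step from $y^1$ of size $\xi t$, with $\xi\ge\gamma$, penetrates the opposite wall to the depth

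$$x=\xi tb_1-2w-a_1\ge(\xi-1)t\varepsilon\ge\delta w.$$

By (5.3) and (5.5),

$$\Omega(x)\ge\tfrac12(\xi-1)Mt\varepsilon^2\ge\xi(1+\beta^2)t\varepsilon^2\ge\Omega(a_1)+\xi t\beta^2\varepsilon^2.$$

So the trial step does not decrease $f$. These $k_1$ iterations are therefore rejected, and the step-size becomes $t$.

*The next $k_2$ iterations.* By (5.7), a step of size $t$ takes $u=\pm(w+a_i)$ to $\mp(w+a_{i+1})$. It increases $v$ by $t\beta\varepsilon$, and $v$ stays at most $v_0$ in this phase. The ratio is

$$\frac{t\beta^2\varepsilon^2+\Omega(a_i)-\Omega(a_{i+1})}{t(\beta^2\varepsilon^2+b_i^2)},$$

which lies in $(\mu_1,\mu_2)$ by (5.1) and (5.8). These steps are accepted and leave the step-size unchanged. At the end, $|u|=w$.

*The next $k_3$ iterations.* Only $v$ changes, and it stays at most $v_0\le\bar v$. Every ratio equals $1$. By the choice of $k_3$, the floor does not interfere. Hence iteration $k$ starts at $v=v_0$ with step-size $\tau$.

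*Iteration $k$.* The trial point has $v=\bar v+r$. By (5.6), $q_k=\mu_1>\mu_0$, so $k\in K$. Put $H=A\omega(r)$. Then $\rho_{k+1}=|H-\beta\varepsilon|$, and $H\ge\Omega(r)/r$ by (5.5).

We claim that $H\ge2\beta\varepsilon$. If $r\ge\delta w$, this follows from (5.3). If $r<\delta w$, then (5.6) gives $H\ge2(1-\mu_1)\beta^2\varepsilon/\delta\ge2\beta\varepsilon$. Consequently, by (5.4) and (5.6),

$$\rho_{k+1}\ge\frac H2\ge\frac14\Big(\frac{\Omega(r)}{r}+\omega(r)\Big)\ge\frac14\psi(\Omega(r))\ge\frac{\psi(P_k)}{C}.$$

This proves (c).

*Proof of* (b). By (5.2) and (5.4), $w$ and $\bar v$ are at most $C$. The function $f$ is the sum of a function of $u$ and a function of $v$. By (5.3), these increase away from the intervals $[-2w,2w]$ and $[0,\bar v+w]$, respectively, with slope at least $\min\{1,\beta\}\varepsilon$. Hence the minimum is attained, and

$$f(y^1)-\min f\le\delta t\varepsilon^2+\beta\varepsilon(\bar v+w)\le C\varepsilon.$$

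On the level set, each of the two summands is within $C\varepsilon$ of its minimum. The slope bound therefore places $u$ and $v$ within distance $C$ of the two intervals. $\square$

Two small examples show limits of Theorem 3.6.

First, essential smoothness cannot be weakened to differentiability on $U$. Let $g=0$, and let $f(u,v)=u+v^2/2$ for $u\ge0$ and $f=+\infty$ otherwise. Starting from $(1/2,1)$, the accepted step-sizes sum to at most $1/2$. Hence $v\ge1/2$ throughout, and the values stay at least $1/8$, although $\min f=0$.

Second, the parameters $\lambda_k$ need not be bounded above. Let $g=0$ and $f(y)=\frac23|y|^{3/2}$ on $R$, with no floor. Only countably many starting points lead to termination, since there are countably many possible step-sizes and each step map is finite-to-one. On every other run $y^k\to0$, while acceptance requires $\lambda_k>\frac12|y^k|^{-1/2}$. Thus the boundedness of $\{\lambda_k\}$, which [8, Theorem 3.6] asserts before Lipschitz continuity is assumed, needs an additional hypothesis such as that of Corollary 3.8.

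Finally, Theorem 4.1 covers both model problems of [8, Section 5] under feasibility alone. One is the minimum norm problem over an intersection of closed convex sets. The other has a separable strictly convex cost on a box, with linear inequality constraints. There $f_0$ is extended-valued and need not be strongly convex, so [8, Theorem 4.1] does not apply. Solvable problems with $f_0(x)=-\sum_j\log x_j$ or $f_0(x)=\sqrt{1+\|x\|^2}$ are covered as well, although the conjugates of these functions are not finite everywhere.
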